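# Piecewise-Linear Models of Quadratic Networks: Number of Modes and Recovery of Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies the least-squares fit of $K$ affine modes, with unconstrained switching, to a quadratic vector field observed without noise throughout a cube. For a fixed reaction network and almost all rate constants, the optimal mean squared error is $K^{-2/\nu}$ up to logarithmic factors, where $\nu$ is the value of a linear program read off from the network. In the same setting, a polytope condition on the network is necessary and sufficient for all fits within a factor $K^{o(1)}$ of the optimum to recover the Jacobian. The condition fails for the Lorenz system. For Lotka–Volterra systems with reciprocal interactions it is an expansion property of the interaction graph.

## 1. Introduction

This paper asks how many modes a piecewise-linear model of a nonlinear network needs, and whether a model which fits well displays the true interactions.

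**Contribution of the paper.** Westra, Petreczky and Peeters (2011) introduced piecewise-linear systems (PWLs) in which no guard determines the active mode. Their identification algorithm fits a PWL to observed states and velocities by least squares. We analyse its criterion for quadratic vector fields, with noise-free observations spread over a cube. For every network and almost all rate constants we prove the following.

- The optimal mean squared error with $K$ modes is $K^{-2/\nu}$, up to logarithmic factors. Here $\nu$ is the fractional version of the largest number of reactions which share no reactant and have linearly independent effects.
- Uniform accuracy $\epsilon$ takes $\epsilon^{-\nu+o(1)}$ modes. If each mode must be used on a convex region, the number is of order $\epsilon^{-\mu}$, where $\mu\ge\nu$ is an ordinary fractional matching number. The inequality can be strict.
- All fits within a factor $K^{o(1)}$ of the optimum recover the Jacobian, in measure, if and only if the all-ones vector is interior to an explicit polytope. We call such networks *rigid*.

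The least-squares results extend to finitely many independent uniform samples.

**Motivation.** Westra et al. propose to read the interactions of a biological network from the matrices of a PWL. They justify this by linearization at equilibria. Their algorithm, however, only seeks a small residual, and nothing forces the matrices it returns to be Jacobians. They also report no improvement beyond three modes in their experiments on the Lorenz system. Both points lead to the question of what a good fit looks like as the number of modes grows.

**Related work.** Interpolation on a regular mesh in $\mathbb R^n$ attains accuracy $\epsilon$ with $O(\epsilon^{-n/2})$ modes (Asarin et al., 2007). This gives mean squared error $O(K^{-4/n})$. Dang and Testylier (2011) adapt the cells to curvature. Azuma et al. (2010) partition according to the values of the vector field, an idea related to the rounding step of our construction. For scalar quadratic functions on triangulations, see Pottmann et al. (2000) and Bärmann et al. (2023). For unconstrained assignment of points to modes, Canas et al. (2012) give upper bounds whose exponents depend only on the dimension, and Lauer (2017) bounds the estimation error.

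To our knowledge, the exponent $\nu$, the matching lower bound for arbitrary assignments, and the recovery criterion are new. Several tools are borrowed. Estimating integrals through the pencil of Hessians is standard in the circle method (Heath-Brown and Pierce, 2017). Integrability of negative powers of the determinant of that pencil appears in Fourier restriction theory (Mockenhaupt, 1996). Our rigidity condition resembles the Newton polyhedron criterion of Howald (2001).

**Outline of the paper.** §2 defines the systems and states the problems. §3 determines the number of modes, and §4 treats recovery of the interactions. §5 covers finite data and gives examples.

**Notation.** We write $X=[0,1]^n$, $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $\mathrm i=\sqrt{-1}$. Vectors carry the Euclidean norm and matrices the Frobenius norm. For a polynomial $P$, $\|P\|$ is the largest modulus of a coefficient. Unless stated otherwise, $\mathbb E$ is expectation over a standard Gaussian vector $\xi\in\mathbb R^n$. The positive constants $c,C$ may change from line to line. They may depend on the vector field, but not on $K$, $\epsilon$ or the fitted model.

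## 2. Quadratic networks and their PWL models

**Definition 1 (Quadratic network).** A *network* is a list of reactions $(i_r,j_r,\gamma_r)$, $r=1,\dots,m$, with $m\ge1$. The *reactants* $i_r,j_r\in\{1,\dots,n\}$ may coincide, and $\gamma_r\in\mathbb R^n\setminus\{0\}$. Rate constants $\kappa\in\mathbb R^m$ and an arbitrary affine part define the system
$$
\dot x=f(x)=A_0x+a_0+Q(x),\qquad Q(x)=\sum_{r=1}^m\kappa_r\,x_{i_r}x_{j_r}\,\gamma_r .
$$

We number the variables so that those occurring as reactants are $1,\dots,d$, and we also regard $Q$ as a map on $\mathbb R^d$. The definition covers mass-action kinetics with at most bimolecular reactions. "Almost every $\kappa$" refers to Lebesgue measure. The exceptional sets below do not depend on $A_0,a_0$.

**Definition 2 (PWL model).** A *$K$-mode model* $\Sigma$ is a list of at most $K$ affine systems $\dot x=A_qx+a_q$ on $\mathbb R^n$. Its residual and its error are
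$$
\rho_\Sigma(x)=\min_q|f(x)-A_qx-a_q|,\qquad E(\Sigma)=\int_X\rho_\Sigma(x)^2\,dx .
$$
The *active mode* $q(x)$ is the first index attaining the minimum. The infimum of $E(\Sigma)$ over $K$-mode models is denoted by $E_K$.

These models are the fully observed PWLs returned by the algorithm of Westra et al. Minimizing their criterion over its assignment weights gives the sample mean of $\rho_\Sigma^2$, to which we return in §5. The cube can be replaced by any box, since translating and rescaling the arguments only changes the affine part and multiplies each $\kappa_r$ by a nonzero constant.

**Problem 1 (Number of modes).** Determine the rate of decay of $E_K$ from the network.

**Problem 2 (Recovery).** Characterize the networks for which a nearly optimal error forces $A_{q(x)}$ to be close to $Df(x)$.

Put $\alpha_r=e_{i_r}+e_{j_r}\in\mathbb R^d$ and $\alpha_J=\sum_{r\in J}\alpha_r$. Let $\mathcal J$ be the family of sets $J$ of reactions, including the empty set, for which $(\gamma_r)_{r\in J}$ is linearly independent.

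**Definition 3 (Matching numbers).** Let $\mathcal P\subset\mathbb R^m$ be the convex hull of the indicator vectors of the sets in $\mathcal J$, and let $\mathcal M=\{y\ge0\mid\sum_ry_r\alpha_r\le\mathbf 1\}$. Define
$$
\nu=\max_{y\in\mathcal M\cap\mathcal P}\sum_ry_r,\qquad \mu=\max_{y\in\mathcal M}\sum_ry_r .
$$

Then $1/2\le\nu\le\mu\le d/2$.

**Definition 4 (Rigidity).** The network is *rigid* if $\mathbf 1$ lies in the interior, in $\mathbb R^d$, of the convex hull of $\{\alpha_J\mid J\in\mathcal J\}$.

Both definitions have dual forms. For $w,u\in\mathbb R^d$ put
$$
\phi(w)=\langle\mathbf 1,w\rangle+\max_{J\in\mathcal J}\sum_{r\in J}\bigl(1-\langle\alpha_r,w\rangle\bigr),\qquad
\psi(u)=\max_{J\in\mathcal J}\langle\alpha_J-\mathbf 1,u\rangle .
$$
By separation, the network is rigid if and only if $\psi(u)>0$ for all $u\ne0$.

**Proposition 1.** *We have $\nu=\min_{w\ge0}\phi(w)$. If the network is rigid, then $\nu=d/2$. Otherwise some minimizer $w$ has a zero entry.*

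*Proof.* The first claim is linear programming duality, with $w$ the multiplier of $\sum_ry_r\alpha_r\le\mathbf 1$. The second follows from the identity $\phi(\tfrac12\mathbf 1-u)=d/2+\psi(u)$.

If the network is not rigid, this identity gives a minimizer $\tfrac12\mathbf 1-u\ge0$ with $u\ne0$ and $\psi(u)\le0$. Since $\psi(u)\ge-\langle\mathbf 1,u\rangle$, some $u_i$ is positive. Let $t=1/(2\max_iu_i)\ge1$. Then $\psi(tu)=t\psi(u)\le\psi(u)$, so $\tfrac12\mathbf 1-tu$ is a minimizer with a zero entry. ∎

## 3. The number of modes

### 3.1 Unconstrained switching

**Theorem 1 (Optimal error).** *Let $\ell=m+n+2$ and $K\ge2$.*

1. *For every $\kappa$, some $K$-mode model satisfies $\sup_X\rho_\Sigma\le CK^{-1/\nu}$.*
2. *For almost every $\kappa$, every $K$-mode model satisfies $\rho_\Sigma\ge c(K\log^\ell K)^{-1/\nu}$ on at least half of $X$.*

*Hence, for almost every $\kappa$,*
$$
c\,(K\log^\ell K)^{-2/\nu}\le E_K\le C\,K^{-2/\nu}. \tag{1}
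$$

The theorem says that uniform accuracy $\epsilon$ costs $\epsilon^{-\nu+o(1)}$ modes. Some values of $\kappa$ must be excluded. For instance, $Q=(x_1+x_2)^2e_1$ comes from a network of three reactions with $\nu=1$, but it needs only $O(\epsilon^{-1/2})$ modes.

The upper bound rests on a construction which discretizes partly the state and partly the velocity.

**Proposition 2.** *Let $w\ge0$ and $0<\epsilon\le1$. There is a model with at most $C\epsilon^{-\phi(w)}$ modes and $\sup_X\rho_\Sigma\le C\epsilon$, whose matrices have the form $Df(\bar x)$ with $\bar x\in X$.*

*If a reaction $r$ has reactants $i,j$ with $w_i=0$, then for any fixed $\tau\in\mathbb R$ the same holds with matrices $Df(\bar x)+\tau\gamma_re_j^T$. The constant then depends on $\tau$.*

*Proof.* For $k\le d$, cut the $k$th side of $X$ into $\lceil\epsilon^{-w_k}\rceil$ equal intervals. Let $\bar x$ be the centre of a resulting box containing $x$. Put $h=x-\bar x$ and $\beta_r=\langle\alpha_r,w\rangle$. Then
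$$
f(x)-f(\bar x)-Df(\bar x)h=\sum_rc_r\gamma_r,\qquad |c_r|\le C\epsilon^{\beta_r}. \tag{2}
$$

Scan the reactions with $\beta_r<1$ in order of increasing $\beta_r$. Keep a reaction if its vector $\gamma_r$ is outside the span of those already kept. This produces a set $J\in\mathcal J$. Each discarded vector is a fixed combination of kept vectors whose exponents are no larger. The right-hand side of (2) therefore equals $\sum_{r\in J}t_r\gamma_r+O(\epsilon)$, with $|t_r|\le C\epsilon^{\beta_r}$.

Round each $t_r$ to a multiple of $\epsilon$. This shows that the modes
$$
x\mapsto f(\bar x)+Df(\bar x)(x-\bar x)+\epsilon\sum_{r\in J}k_r\gamma_r,\qquad k_r\in\mathbb Z,\quad |k_r|\le C\epsilon^{\beta_r-1},
$$
achieve residual $C\epsilon$. Their number is at most $C\epsilon^{-\langle\mathbf 1,w\rangle-\sum_{r\in J}(1-\beta_r)}\le C\epsilon^{-\phi(w)}$.

Adding $\tau\gamma_re_j^T$ to $Df(\bar x)$ changes $c_r$ by $-\tau h_j$. If $w_i=0$, then $|h_j|\le\epsilon^{w_j}=\epsilon^{\beta_r}$. So the bounds in (2) persist and the same argument applies. ∎

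For the lower bound we estimate the volume of the set which a single mode can serve,
$$
S_\epsilon(A,a)=\{x\in X\mid |f(x)-Ax-a|\le\epsilon\}.
$$
This set may be curved or disconnected, and the estimate must be uniform in $(A,a)$.

Write $x=(x',x'')$ with $x'\in\mathbb R^d$, and split $A-A_0=[A'\ \ A'']$ accordingly. For fixed $x''$, the substitution $x'=\sqrt\epsilon\,u$ gives
$$
f(x)-Ax-a=\epsilon F(u),\qquad F(u)=Q(u)-Bu-b, \tag{3}
$$
where $B=A'/\sqrt\epsilon$ and $b=(a-a_0+A''x'')/\epsilon$. The Hessian of $\langle\xi,Q\rangle$ is the $d\times d$ matrix
$$
H(\xi)=\sum_r\kappa_r\,(\xi^T\gamma_r)\,(e_{i_r}e_{j_r}^T+e_{j_r}e_{i_r}^T).
$$
Denote its eigenvalues by $\lambda_1,\dots,\lambda_d$. For $\delta\ge0$ put
$$
Z_\delta=\int_{\mathbb R^d}e^{-|F(u)|^2/2-\delta|u|^2/2}\,du .
$$

**Proposition 3.** *For all $B,b$ and $\delta>0$ we have $Z_\delta=(2\pi)^{d/2}\,\mathbb E\,g_\delta(\xi)$, where*
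$$
g_\delta(\xi)=\prod_{k=1}^d(\delta-\mathrm i\lambda_k)^{-1/2}\,
\exp\Bigl(-\tfrac12\xi^TB(\delta I_d-\mathrm iH)^{-1}B^T\xi-\mathrm i\,\xi^Tb\Bigr) \tag{4}
$$
*with principal square roots. Moreover, for all $A,a$ and $\epsilon>0$,*
$$
\operatorname{vol}S_\epsilon(A,a)\le C\,V_\kappa(\epsilon),\qquad
V_\kappa(\epsilon):=\mathbb E\det\bigl(I_d+\epsilon^{-2}H(\xi)^2\bigr)^{-1/4}.
$$

*Proof.* Insert $e^{-|F|^2/2}=\mathbb E\,e^{\mathrm i\langle\xi,F\rangle}$ and evaluate the Gaussian integral in $u$. This gives (4). The argument of the exponential has nonpositive real part, so
$$
|g_\delta|\le\det(\delta^2I_d+H^2)^{-1/4}. \tag{5}
$$
On a slice of $S_\epsilon(A,a)$ with $x''$ fixed, we have $|F(u)|\le1$ and $\epsilon|u|^2\le d$. The slice thus has volume at most $C\epsilon^{d/2}Z_\epsilon\le CV_\kappa(\epsilon)$. Integrate over $x''$. ∎

The bound no longer involves the mode, so we may average it over $\kappa$. We use a standard estimate for small values of polynomials.

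**Proposition 4.** *Let $P\ne0$ be a polynomial in $p$ variables, of degree at most $k\ge1$ in each. For $0<s<1$,*
$$
\int_{[-N,N]^p}|P|^{-s/k}\le C(1-s)^{-p}\|P\|^{-s/k},
$$
*where $C$ depends only on $p,k,N$.*

*Proof.* Let $p=1$ and let $z_j$ be the complex roots of $P$. Then $|P(t)|\ge\|P\|\prod_j|t-z_j|/(1+|z_j|)$. Uniformly in $z\in\mathbb C$,
$$
\int_{-N}^N\Bigl(\frac{1+|z|}{|t-z|}\Bigr)^sdt\le\frac C{1-s},
$$
and Hölder's inequality gives the claim.

For $p>1$, write $P=\sum_jP_jt_p^j$ and choose $j$ with $\|P_j\|=\|P\|$. The integral over $t_p$ is at most $C(1-s)^{-1}|P_j|^{-s/k}$. Now apply induction to $P_j$. ∎

**Proposition 5.** *For almost every $\kappa$, we have $V_\kappa(\epsilon)\le C\epsilon^\nu\log^\ell(1/\epsilon)$ for all $0<\epsilon\le1/2$.*

*Proof.* Regard the reactions as the edges of a multigraph on $\{1,\dots,d\}$, with loops counted as cycles of length one. Let $y$ be a vertex of $\mathcal M$. Its support is a node-disjoint union of non-loop edges with $y_r=1$ and odd cycles with $y_r=1/2$.

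This fact is classical (Balinski, 1965), and we recall why it holds with loops. On each component of the support, the vectors $\alpha_r$ restricted to the tight nodes are linearly independent. So the component is either a tree with at most one slack node, or it has exactly one cycle and no slack node. A tight leaf forces the component to be a single edge. Otherwise the component is a cycle, which is odd by independence and therefore has weights $1/2$.

Let $U$ be the set of nodes covered by $y$, so that $|U|=2\sum_ry_r$. Let $H_U$ be the corresponding principal submatrix of $H$. By the Cauchy–Binet formula,
$$
D:=\det(I_d+\epsilon^{-2}H^2)\ge\max\bigl\{1,\ \epsilon^{-2|U|}(\det H_U)^2\bigr\}.
$$
Hence $D^{-1/4}\le D^{-s/4}\le\epsilon^{s|U|/2}|\det H_U|^{-s/2}$ for $0<s<1$.

Fix $\xi$ with all $\xi^T\gamma_r\ne0$. The polynomial $\det H_U$ has degree at most two in each $\kappa_r$. Set $\kappa_r=0$ outside the support of $y$, and write $t_r=\kappa_r\xi^T\gamma_r$. Then $H_U$ is block diagonal. An edge contributes the determinant $-t_r^2$, and an odd cycle contributes $2\prod t_r$. So, as a polynomial in $\kappa$,
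$$
\|\det H_U\|\ge\prod_r|\xi^T\gamma_r|^{2y_r}. \tag{6}
$$
Proposition 4 now yields
$$
\int_{[-N,N]^m}D^{-1/4}\,d\kappa\le C(1-s)^{-m}\prod_r\Bigl(\frac{\epsilon}{|\xi^T\gamma_r|}\Bigr)^{sy_r}, \tag{7}
$$
with $C$ depending only on $N$ and the network. The logarithm of the right-hand side is affine in $y$. Thus (7) extends from the vertices to all of $\mathcal M$.

Choose $y\in\mathcal M\cap\mathcal P$ with $\sum_ry_r=\nu$. Since $y\in\mathcal P$,
$$
\prod_r|\xi^T\gamma_r|^{-sy_r}\le\sum_{J\in\mathcal J}\prod_{r\in J}|\xi^T\gamma_r|^{-s}.
$$
For $J\in\mathcal J$, the vector $(\xi^T\gamma_r)_{r\in J}$ is a nondegenerate Gaussian of dimension at most $n$. Each summand therefore has expectation at most $C(1-s)^{-n}$. Taking $\epsilon=e^{-k}$ and $s=1-1/k$ for integers $k\ge2$, we obtain
$$
\int_{[-N,N]^m}V_\kappa(e^{-k})\,d\kappa\le Ck^{m+n}e^{-k\nu}.
$$
As $N$ is arbitrary, the series $\sum_kk^{-\ell}e^{k\nu}V_\kappa(e^{-k})$ converges for almost every $\kappa$. Its terms are then bounded. The claim follows because $V_\kappa$ is nondecreasing and at most one. ∎

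*Proof of Theorem 1.* Apply Proposition 2 to a minimizer of $\phi$, with $\epsilon=(C/K)^{1/\nu}$. This proves part 1 for large $K$. For bounded $K$, any fixed single mode suffices.

For part 2, put $\epsilon=c(K\log^\ell K)^{-1/\nu}$. If $c$ is small enough, Propositions 3 and 5 give $\operatorname{vol}S_\epsilon(A,a)\le1/(2K)$ for all $A,a$. The $K$ modes therefore serve at most half of $X$. ∎

### 3.2 Convex guards

Piecewise-affine systems usually assign a polyhedron to each mode. The next result measures what is gained by dropping this requirement.

**Theorem 2 (Convex guards).** *For almost every $\kappa$ and all $0<\epsilon\le1$, the least number of convex sets covering $X$, on each of which $f$ is within $\epsilon$ of an affine map, lies between $c\epsilon^{-\mu}$ and $C\epsilon^{-\mu}$.*

*Proof.* By duality there is $w\ge0$ with $\langle\mathbf 1,w\rangle=\mu$ and $\langle\alpha_r,w\rangle\ge1$ for all $r$. For this $w$, the construction of Proposition 2 uses one mode per box. This gives the upper bound.

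The lower bound is the usual ellipsoid argument. Take an optimal vertex of $\mathcal M$, with node set $U$ of size $2\mu$. Fix $\xi$ with all $\xi^T\gamma_r\neq0$. By (6), $\det H_U(\xi)\ne0$ for almost every $\kappa$.

We may assume that the convex sets are closed subsets of $X$. Consider a slice of one of them, parallel to $\mathbb R^U$ and of positive volume. By John's theorem it contains an ellipsoid $\{z+Wv\mid|v|\le1\}$ of comparable volume. The second difference of $\langle\xi,f\rangle$ at $z$ and $z\pm Wv$ gives $|v^TW^TH_UWv|\le4|\xi|\epsilon$ for $|v|\le1$. Hence $|\det W|\le C\epsilon^{\mu}$. Every slice, and so every set, has volume at most $C\epsilon^\mu$. ∎

## 4. Recovery of the interactions

**Theorem 3 (Recovery of the Jacobian).**

1. *Let the network be rigid. For all $\kappa$ outside a proper algebraic subset of $\mathbb R^m$, we have $cK^{-4/d}\le E_K\le CK^{-4/d}$, and there is $\eta>0$ with the following property. If $L,t\ge1$ and a $K$-mode model has $E(\Sigma)\le LK^{-4/d}$, then*
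$$
\operatorname{vol}\bigl\{x\in X\bigm|\|A_{q(x)}-Df(x)\|\ge tK^{-1/d}\bigr\}\le CL\,t^{-\eta}. \tag{8}
$$
2. *Let the network be non-rigid. For every $\kappa$ and $K$, there is a $K$-mode model with $\sup_X\rho_\Sigma\le CK^{-1/\nu}$ such that $\|A_q-Df(x)\|\ge1$ for every mode $q$ and every $x\in X$.*

Call a sequence of $K$-mode models $\Sigma_K$ *near-optimal* if $E(\Sigma_K)\le K^{o(1)}E_K$. In the rigid case we may take $t=K^{1/(2d)}$ in (8). In the non-rigid case, (1) shows that the models of part 2 are near-optimal. This gives the following answer to Problem 2.

**Corollary 1.** *For almost every $\kappa$, the network is rigid if and only if $\|A_{q(x)}-Df(x)\|\to0$ in measure along every near-optimal sequence.*

The proof of Theorem 3 is based on the homogeneous polynomial $\Delta(\xi)=\det H(\xi)$.

### 4.1 The determinant of a rigid network

Let $P\neq0$ be a homogeneous complex polynomial of positive degree. Its *log canonical threshold* $\operatorname{lct}(P)$ is the supremum of the $s>0$ for which $|P|^{-2s}$ is integrable near $0\in\mathbb C^n$. We use four known facts.

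- **(L1)** The function $|P|^{-2s}$ is integrable near $0$ if and only if $s<\operatorname{lct}(P)$.
- **(L2)** If $P$ has a repeated factor, then $\operatorname{lct}(P)\le1/2$.
- **(L3)** If $P_\kappa$ is homogeneous of fixed degree, depends polynomially on $\kappa\in\mathbb C^m$, and $P_{\kappa^0}\neq0$, then $P_\kappa\ne0$ and $\operatorname{lct}(P_\kappa)\ge\operatorname{lct}(P_{\kappa^0})$ on a Zariski open neighbourhood of $\kappa^0$.
- **(L4)** If $P$ is real and $0<s<\operatorname{lct}(P)$, then $|P|^{-s}$ is locally integrable on $\mathbb R^n$.

For (L1)–(L3), see Mustață (2011), formula (3) in the proof of Theorem 1.2, Example 1.6 and Property 1.24. Fact (L3) is due to Varchenko. For (L4), see Saito (2007), Corollary 2. By homogeneity, the global threshold used there equals the threshold at the origin.

**Proposition 6.** *Let the network be rigid. For all real $\kappa$ outside a proper algebraic subset, $\Delta$ is nonzero and has no repeated complex factor, and there is $\sigma>1/2$ such that*
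$$
\int_{|\omega|=1}|\Delta(\omega)|^{-\sigma}d\omega<\infty,\qquad
\mathbb E\bigl[|\xi|^k|\Delta(\xi)|^{-\sigma}\bigr]<\infty\quad\text{for all }k\ge0. \tag{9}
$$

*Proof.* First let $\kappa$ be a standard complex Gaussian vector. For $z\in\mathbb C^d$ we have $Q(z)=\Gamma\kappa$, where $\Gamma$ has columns $z^{\alpha_r}\gamma_r$. Expansion in principal minors gives
$$
\mathbb E_\kappa\,e^{-|Q(z)|^2}=\det(I_m+\Gamma^*\Gamma)^{-1}\le C\min_{J\in\mathcal J}|z^{\alpha_J}|^{-2}.
$$
Substituting $|z_i|=e^{u_i}$, we obtain
$$
\mathbb E_\kappa\int_{\mathbb C^d}e^{-|Q(z)|^2}dz\le C\int_{\mathbb R^d}e^{-2\psi(u)}du .
$$
This is finite, because rigidity gives $\psi(u)\ge c|u|$. Fix $\kappa^0\in\mathbb C^m$ for which $e^{-|Q|^2}$ is integrable.

Let $\zeta\in\mathbb C^n$ be a standard complex Gaussian vector. Then $e^{-|Q(z)|^2}=\mathbb E_\zeta\exp(\mathrm i\operatorname{Re}z^TH(\zeta)z)$. By the Takagi factorization, the real quadratic form $\operatorname{Re}z^TH(\zeta)z$ has eigenvalues $\pm s_k$, where $s_1,\dots,s_d$ are the singular values of $H(\zeta)$. Therefore, for $\delta>0$,
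$$
\int_{\mathbb C^d}e^{-|Q(z)|^2-\delta|z|^2}dz=\pi^d\,\mathbb E_\zeta\prod_k(\delta^2+s_k^2)^{-1/2}.
$$
Monotone convergence as $\delta\downarrow0$ shows that $\mathbb E_\zeta|\Delta(\zeta)|^{-1}<\infty$ at $\kappa^0$. So $\Delta\ne0$ there, and $\operatorname{lct}(\Delta)>1/2$ by (L1).

By (L3), the same holds outside a proper algebraic subset of $\mathbb C^m$. Such a set meets $\mathbb R^m$ in a proper algebraic subset. Now (L2) excludes repeated factors, and (L4) together with homogeneity gives (9). ∎

### 4.2 The set served by one mode

In this subsection $\kappa$ is as in Proposition 6. The exponent $\theta\in(0,1/2]$ depends only on $Q$ and may decrease from one occurrence to the next. For $F(u)=Q(u)-Bu-b$, define
$$
P_{B,b}(\xi)=\tfrac12\,\xi^TB\,\operatorname{adj}H(\xi)\,B^T\xi+(\xi^Tb)\,\Delta(\xi),\qquad \Phi=P_{B,b}/\Delta .
$$
The polynomial $P_{B,b}$ is homogeneous of degree $d+1$. The function $\Phi$ will be the phase in (4) at $\delta=0$. We first show that it vanishes only for exact linearizations of $Q$.

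**Proposition 7.** *If $P_{B,b}=0$, then $B=DQ(u_0)$ and $F(u_0)=0$ for some $u_0\in\mathbb R^d$.*

*Proof.* Let $Y(\xi)=\operatorname{adj}H(\xi)\,B^T\xi$. Where $\Delta\ne0$, the function $u\mapsto\xi^TF(u)$ has the critical point $v=Y/\Delta$, with critical value $-\Phi(\xi)$. Differentiation in $\xi$ gives $\nabla\Phi=-F(v)$. So $F(v)=0$, and we obtain the polynomial identities
$$
HY=\Delta\,B^T\xi,\qquad Q(Y)=\Delta\,BY+\Delta^2b .
$$

Take $\xi\in\mathbb C^n$ with $\Delta(\xi)=0$ and $\nabla\Delta(\xi)\ne0$. Since $\partial_k\Delta=\operatorname{tr}(\operatorname{adj}H(\xi)\,H(e_k))$, the adjugate is nonzero and $\ker H(\xi)$ is a line.

Suppose $Y(\xi)\ne0$. By the first identity, $Y$ spans this line. The adjugate is symmetric and its columns lie in the kernel, so it equals $sYY^T$ for a scalar $s$. Then $\partial_k\Delta=2s\,Q_k(Y)$ for every $k$. This is zero by the second identity, a contradiction.

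Thus $Y$ vanishes at all such points. They are dense in $\{\Delta=0\}$, because $\Delta$ has no repeated factor. For the same reason, the Nullstellensatz shows that $\Delta$ divides every entry of $Y$. Both are real and homogeneous of degree $d$, so $v$ is a real constant $u_0$. Hence $F(u_0)=0$, and $B^T\xi=H(\xi)u_0$ for all $\xi$. The latter means $B=DQ(u_0)$. ∎

**Proposition 8.** *Uniformly in $B,b$ and $T\ge1$,*
$$
\operatorname{vol}\{u\in\mathbb R^d\mid|F(u)|\le1\}\le C(1+\|P_{B,b}\|)^{-\theta}, \tag{10}
$$
$$
\operatorname{vol}\{u\in\mathbb R^d\mid|F(u)|\le1,\ \|DF(u)\|\ge T\}\le CT^{-\theta}. \tag{11}
$$

*Proof.* By (5), $|g_\delta|\le|\Delta|^{-1/2}$, which has finite expectation by (9). Letting $\delta\downarrow0$ in Proposition 3 gives
$$
Z_0=(2\pi)^{d/2}\,\mathbb E\,g_0\le C,\qquad g_0=\chi\,|\Delta|^{-1/2}e^{-\mathrm i\Phi}.
$$
Here $\chi$ has modulus one and depends only on the signature of $H(\xi)$, so it is constant on rays.

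**Proof of (10).** The volume is at most $e^{1/2}Z_0$. As $\Phi$ is homogeneous of degree one, polar coordinates give
$$
Z_0\le C\int_{|\omega|=1}|\Delta(\omega)|^{-1/2}\,|G(\Phi(\omega))|\,d\omega,\qquad
G(s)=\int_0^\infty t^{\,n-1-d/2}e^{-t^2/2}e^{-\mathrm ist}\,dt .
$$
Since $n-1-d/2\ge-1/2$, the function $G$ is bounded. For $|s|\ge1$, the range $t\le1/|s|$ contributes at most $2|s|^{-1/2}$. On the remaining range the amplitude has supremum and total variation at most $C|s|^{1/2}$. Integration by parts then bounds its contribution by $C|s|^{-1/2}$.

Thus $|G(s)|\le C|s|^{-\theta}$. Also $|\Phi|\ge c|P_{B,b}|$ on the unit sphere. Let $p$ be the exponent conjugate to $2\sigma$, and take $\theta p<1/(d+1)$. If $P_{B,b}\ne0$, Hölder's inequality and (9) give
$$
Z_0\le C\Bigl(\int_{|\omega|=1}|P_{B,b}|^{-\theta p}\,d\omega\Bigr)^{1/p}\le C\|P_{B,b}\|^{-\theta}.
$$
The last step uses Proposition 4 and homogeneity. Together with $Z_0\le C$, this proves (10).

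**Proof of (11).** We may assume $T\ge3$. The linear map $u\mapsto DQ(u)$ is injective, since $\Delta\ne0$. Translating $u$ by $u_0$ replaces $B$ by $B-DQ(u_0)$, changes $b$, and preserves the volume in (11). So we may assume that $B$ is orthogonal to every matrix $DQ(u)$.

For such $B$, Proposition 7 shows that $P_{B,b}=0$ only if $(B,b)=0$. Since $P_{sB,s^2b}=s^2P_{B,b}$, compactness gives
$$
\|P_{B,b}\|\ge c\,(\|B\|^2+|b|).
$$
If $\|B\|\ge T^{1/4}$, then (11) follows from (10).

Suppose $\|B\|<T^{1/4}$. Then $\|DF(u)\|\ge T$ forces $|u|\ge cT$. With $\delta=T^{-2}$, the volume in (11) is therefore at most
$$
C(Z_0-Z_\delta)\le C\,\mathbb E|g_0-g_\delta|.
$$

First consider $\xi$ for which all $|\lambda_k|\ge T^{-1/2}$. Passing from $0$ to $\delta$ changes each factor $(\delta-\mathrm i\lambda_k)^{-1/2}$ by a relative amount at most $\delta/|\lambda_k|\le T^{-3/2}$. It changes each $(\delta-\mathrm i\lambda_k)^{-1}$ by at most $\delta/\lambda_k^2\le T^{-1}$. The exponential is 1-Lipschitz on the left half-plane, and $\|B\|^2<T^{1/2}$. So (4) gives
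$$
|g_0-g_\delta|\le C\,T^{-1/2}(1+|\xi|^2)\,|\Delta|^{-1/2}.
$$

For all other $\xi$ we have $|\Delta|\le CT^{-1/2}|\xi|^{d-1}$. Hence
$$
|g_0-g_\delta|\le2|\Delta|^{-1/2}\le C\bigl(T^{-1/2}|\xi|^{d-1}\bigr)^{\sigma-1/2}|\Delta|^{-\sigma}.
$$
Taking expectations and using (9) proves (11). ∎

It follows that a mode can serve only a small set of states at which its matrix is far from the Jacobian.

**Proposition 9.** *For all $A,a$, $\epsilon>0$ and $T\ge\max\{1,\epsilon\}$,*
$$
\operatorname{vol}\bigl\{x\in S_\epsilon(A,a)\bigm|\|A-Df(x)\|\ge2T\sqrt\epsilon\bigr\}\le C\epsilon^{d/2}T^{-\theta}.
$$

*Proof.* In the notation of (3), $Df(x)-A=[\sqrt\epsilon\,DF(u)\ \ {-A''}]$. If $\|A''\|\le T\sqrt\epsilon$, which includes the case $d=n$, then $\|DF(u)\|\ge T$ on the set in question. Apply (11) for each $x''$.

Suppose $\|A''\|>T\sqrt\epsilon$. In (3), the matrix $B$ does not depend on $x''$, while $b$ is affine in $x''$ with linear part $A''/\epsilon$. The linear map $b\mapsto(\xi^Tb)\Delta$ is injective. So some coefficient of $P_{B,b}$ is an affine function $h(x'')$ with
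$$
\|h\|\ge c\|A''\|/\epsilon\ge c\sqrt T .
$$
By (10) and Proposition 4,
$$
\operatorname{vol}S_\epsilon(A,a)\le C\epsilon^{d/2}\int_{[0,1]^{n-d}}|h(x'')|^{-\theta}dx''\le C\epsilon^{d/2}T^{-\theta/2}.\qquad∎
$$

*Proof of Theorem 3.* **Part 1.** We have $\nu=d/2$, so Theorem 1 gives the upper bound on $E_K$. By (3) and (10), $\operatorname{vol}S_\epsilon(A,a)\le C\epsilon^{d/2}$. Taking $\epsilon=cK^{-2/d}$ gives the lower bound as before.

For (8) we may assume $t\ge16$. Choose $\eta\in(0,1]$ with $\eta+\eta(d+\theta)/4\le\theta$. Put
$$
\epsilon=t^{\eta/2}K^{-2/d},\qquad T=\tfrac12t^{1-\eta/4}.
$$
Then $T\ge\max\{1,\epsilon\}$ and $2T\sqrt\epsilon=tK^{-1/d}$. By Markov's inequality, the set $\{\rho_\Sigma>\epsilon\}$ has volume at most $Lt^{-\eta}$. Every other point counted in (8) lies in the set of Proposition 9 for one of the modes. These sets have total volume at most
$$
CK\epsilon^{d/2}T^{-\theta}\le Ct^{\eta(d+\theta)/4-\theta}\le Ct^{-\eta}.
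$$

**Part 2.** By Proposition 1, some minimizer of $\phi$ has $w_i=0$. Choose a reaction $r$ with reactants $i,j$, and take $\tau$ with
$$
|\tau|\,|\gamma_r|\ge1+\sup_{x,\bar x\in X}\|Df(x)-Df(\bar x)\|.
$$
The second part of Proposition 2, with $\epsilon=(C/K)^{1/\nu}$, gives the required model for large $K$. For bounded $K$, use one of the modes constructed with $\epsilon=1$. ∎

**Remark 1.** The scale $K^{-1/d}$ in (8) cannot be improved. Since $u\mapsto DQ(u)$ is injective, one matrix is within distance $s$ of $Df(x)$ on a set of volume at most $Cs^d$.

## 5. Identification from finite data

Let $x^1,\dots,x^M$, $M\ge2$, be independent and uniform on $X$, and suppose the velocities $f(x^k)$ are known exactly. With optimal assignment weights, the criterion of Westra et al. is
$$
\hat E(\Sigma)=\frac1M\sum_{k=1}^M\rho_\Sigma(x^k)^2 .
$$
Let $\hat E_K$ be its infimum over $K$-mode models.

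**Theorem 4 (Finite data).** *For almost every $\kappa$, with probability at least $1-1/M$, the following hold for all $2\le K\le cM/\log M$, with constants independent of $M$.*

1. *The bounds (1) hold for $\hat E_K$. If the network is rigid, they hold without the logarithm.*
2. *Let the network be rigid, let $L,t\ge1$, and let a $K$-mode model satisfy $\hat E(\Sigma)\le LK^{-4/d}$. Then the fraction of samples with $\|A_{q(x^k)}-Df(x^k)\|\ge tK^{-1/d}$ is at most $C\bigl(Lt^{-\eta}+K(\log M)/M\bigr)$.*

*Proof.* Consider the sets $\{x\in S_\epsilon(A,a)\mid\|A-Df(x)\|\ge s\}$, for all $A,a,\epsilon$ and $s\ge0$. Each is cut out of $X$ by two polynomial inequalities of degree at most four, so the family has finite VC dimension. Apply the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, §5.1). With probability at least $1-1/M$, every set $S$ in the family contains a fraction at most
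$$
2\operatorname{vol}S+C(\log M)/M
$$
of the samples.

The lower bounds on $E_K$ and the proof of (8) use only Markov's inequality and upper bounds on the volumes of $K$ such sets. They therefore apply to the empirical measure, with an additional term $CK(\log M)/M$. This term is at most $1/4$ when $c$ is small. The upper bound of Theorem 1 is uniform on $X$, so it holds for any data. ∎

### 5.1 Examples

**The Lorenz system.** Here $Q(x)=(0,-x_1x_3,x_1x_2)^T$. The two reactions share the reactant $1$, so $\nu=\mu=1$. Since $d=3$, the network is not rigid.

Rescaling the components of $f$ produces any nonzero rate constants and changes $E_K$ by a bounded factor. Hence (1) holds for the actual Lorenz coefficients, and $E_K=K^{-2+o(1)}$. The bound from a regular mesh is $O(K^{-4/3})$.

A near-optimal model is obtained by replacing $x_1$, in both products, by the nearest of $K$ equally spaced levels. Every one of its matrices has $(3,1)$ entry zero, whereas $\partial f_3/\partial x_1=x_2$. So the interaction from $x_1$ to $x_3$ is missing from all of them.

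**A network for which guards matter.** Let
$$
Q(x)=(\kappa_1x_1^2+\kappa_2x_2x_3,\ \kappa_3x_1x_2,\ 0)^T.
$$
The vector $y=(\tfrac13,\tfrac23,\tfrac13)$ belongs to $\mathcal M\cap\mathcal P$, and $\phi(\tfrac13,\tfrac23,0)=\tfrac43$. Thus $\nu=4/3$. The vector $y=(\tfrac12,1,0)$ shows that $\mu=3/2$. For almost every $\kappa$, accuracy $\epsilon$ takes $\epsilon^{-4/3+o(1)}$ modes without guards, and order $\epsilon^{-3/2}$ with convex guards.

**Lotka–Volterra systems.** Take an undirected graph on $\{1,\dots,n\}$, with loops allowed, in which every node has a neighbour. Consider
$$
\dot x_i=x_i\Bigl(b_i+\sum_{j\sim i}\kappa_{ij}x_j\Bigr).
$$
The reactions are the ordered pairs $(i,j)$ of adjacent nodes, with $\gamma_{ij}=e_i$. Every $y\in\mathcal M$ satisfies $\sum_jy_{ij}\le1$ and hence lies in $\mathcal P$. So $\nu=\mu$ is the fractional matching number of the graph.

Call a set of nodes *independent* if it spans no edge or loop, and let $N(S)$ be the set of neighbours of $S$.

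**Proposition 10.** *This network is rigid if and only if $|N(S)|>|S|$ for every nonempty independent set $S$.*

*Proof.* **Only if.** Let $u$ equal $1$ on $S$, $-1$ on $N(S)$ and $0$ elsewhere. Then $u_i+u_j\le0$ on every edge, so $\psi(u)=|N(S)|-|S|$. Rigidity makes this positive.

**If.** A set in $\mathcal J$ contains at most one reaction $(i,j)$ for each $i$. Hence $\psi(u)=\sum_iv_i$, where $v_i=\max\{-u_i,\max_{j\sim i}u_j\}$. Equivalently,
$$
\psi(u)=\int_0^\infty\bigl(|\{i\mid v_i>t\}|-|\{i\mid v_i<-t\}|\bigr)\,dt .
$$
Adjacent nodes satisfy $v_i+v_j\ge0$. So $\{i\mid v_i<-t\}$ is independent, and its neighbours lie in $\{i\mid v_i>t\}$. The integrand is therefore nonnegative, and it is positive for $t<\max_i|v_i|$. Finally, $v=0$ implies both $u\ge0$ and $u\le0$. Thus $\psi(u)>0$ whenever $u\ne0$. ∎

For almost all rate constants, near-optimal fits therefore recover the Jacobian if every species limits its own growth, or if the graph is an odd cycle. They need not do so for any bipartite predator–prey web without self-limitation.

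## 6. Conclusions

For quadratic networks with generic rate constants, the network alone determines the exponent of the optimal PWL error, and whether every near-optimal fit reveals the Jacobian. The lower bounds and the recovery guarantee require noise-free data spread over a box. They do not cover data confined to an attractor or non-quadratic kinetics. We also do not show that alternating minimization finds a near-optimal model. For non-rigid networks we have exhibited misleading models within a polylogarithmic factor of the optimum, but have not determined how exact minimizers behave.
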